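# Adaptivity Barely Beats the Low-Rank Mechanism: Worst-Case Lower Bounds for Select-and-Measure Algorithms with Linear Scores

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Low-Rank Mechanism (LRM) answers a batch of linear queries under ε-differential privacy by fixing one strategy matrix, adding Laplace noise, and reconstructing linearly. Many later algorithms are more flexible. They choose queries from earlier answers, run the exponential mechanism or the sparse vector technique, and reconstruct nonlinearly. We show that in the worst case over databases this flexibility is worth very little, on every workload.

Consider any algorithm on $n$ real-valued counts that accesses the data through these primitives with linear scores, uses at most $D$ linear forms, and accounts for privacy by sequential and parallel composition. Its worst-case squared error is at least the optimal value of the LRM program divided by $(n+D)^{o(1)}$. If it only takes Laplace measurements, the factor is $O(\log n)$, however many it takes. It follows that on random workloads of $d$ queries over $d^4$ counts, every such algorithm of polynomial size is worse than the best private mechanism by a factor $d^{1-o(1)}$.

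The main step is geometric. Every random partition of $\mathbb R^n$ into polyhedra with few facets, which rarely separates nearby points, can be replaced by a linear strategy at a subpolynomial loss.

## 1. INTRODUCTION

Differential privacy [6] limits what a published statistic can reveal about one individual. For a batch of linear queries, the accuracy that can be reached under this limit depends heavily on which questions are put to the database.

Suppose, for example, that a health agency holds four regional counts and must publish $x_1+x_2$, $x_3+x_4$ and the total. It can decide in advance to measure the first two sums with noise and add them to get the third. It can also proceed adaptively: keep a running estimate, privately *select* the query that the estimate answers worst, *measure* that query, update the estimate, and repeat.

The first approach is the matrix mechanism [21]. The Low-Rank Mechanism (LRM) of Yuan et al. [29] optimizes it by writing the workload as $W=BL$, so as to minimize the squared entries of $B$ subject to a bound on the column sums of $|L|$. We denote the optimal value by $\Lambda(W)$. The resulting expected squared error is $2\Lambda(W)/\epsilon^2$ on every database. The second approach underlies MWEM [11] and many of the plans expressible in systems such as Ektelo [31].

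Yuan et al. asked how close LRM is to optimal, and they proposed data-dependent refinements as future work. Their guarantee loses a factor that grows with the rank and the condition number of $W$. Against all private mechanisms, a polynomial loss is real (Section 6). This leaves open whether one can do much better than LRM with the primitives from which practical algorithms are assembled.

We show that one cannot. A *plan* is any adaptive algorithm built from Laplace measurements of linear queries, noisy selection among linear scores, and sparse-vector scans. Its privacy is accounted by composition, and its post-processing is arbitrary. For **every** workload $W$ on $n$ counts we prove the following.

- A plan that only measures has worst-case squared error $\Omega\big(\Lambda(W)/(\epsilon^2\log 2n)\big)$ (Theorem 1).
- A plan that uses at most $D$ linear forms has worst-case squared error at least $\Lambda(W)/\big(\epsilon^2(n+D)^{o(1)}\big)$ (Theorem 2). This is the main result.

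LRM is itself a plan. So its program determines, up to a subpolynomial factor, the best worst-case error of all polynomial-size plans. We know of no earlier result of this kind for pure differential privacy.

The results have four limits.

1. Counts are real numbers, as in [13, 29]. Integer counts are covered only for small $\epsilon$ (Corollary 1).
2. The hard databases are uncertain by about $1/\epsilon$ in each count. The bounds say nothing about small or sparse databases, where adaptive methods can win.
3. Selection scores must be linear in the data.
4. The comparison is with the optimum of the LRM program, not with the output of a particular solver.

The proof fixes the coins of the plan, so that its transcript confines the database to a polyhedron. An imaginary observer then takes additional linear measurements until the facets of this polyhedron no longer matter. The privacy budget of the plan pays for these measurements, and they can be reassembled into a decomposition $W=BL$.

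Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 defines plans and states the lower bounds. Section 5 presents the observer's algorithm. Section 6 treats random workloads, and Section 7 concludes. All proofs are in the appendix.

## 2. RELATED WORK

Section 2.1 covers general mechanisms and the tools we borrow. Section 2.2 covers lower bounds for the matrix mechanism.

### 2.1 Differential Privacy Mechanisms

The primitives we study are the Laplace mechanism [6], the exponential mechanism [25], report-noisy-max and the sparse vector technique [7]. They are combined adaptively in private multiplicative weights [12] and MWEM [11]. Both fit our model when absolute errors are replaced by signed errors of each sign. Algorithms with $\mathcal L_1$-deviation scores, such as DAWA [20], do not fit. The DPBench study [14] observed that data-independent algorithms tend to win on large datasets, which is consistent with our bounds.

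Hardt and Talwar [13] introduced the $K$-norm mechanism. Their recursive variant, as analyzed by Bhaskara et al. [3], is within a polylogarithmic factor of optimal on every workload. These mechanisms sample from high-dimensional convex bodies. Leeman and Manurangsi [19] study what a restricted set of primitives can achieve in a different setting, namely private selection by Gaussian noise on arbitrary low-sensitivity queries.

That adaptivity does not help for linear measurements under a Gaussian prior is classical [27]; see also [1]. Theorem 1 adapts this argument to Laplace noise and column-sum budgets. The argument does not extend to selection, because selection makes the posterior non-Gaussian.

Our observer performs a discrete form of stochastic localization [10], in the Bayesian reading of [9]. Lemma 4 uses the leave-one-out analysis of row sampling [5]. Lemma 1 uses the realization of Laplace noise by dithered quantization [15]. The role of the number of facets is akin to its role in Nazarov's bound on Gaussian surface area [17].

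### 2.2 Matrix Mechanism

The matrix mechanism is due to Li et al. [21]. LRM [29, 30] and HDMM [24] optimize its strategy. The singular value bound [22] is a lower bound within this class, and so are the recent bounds for prefix sums [2, 4, 23]. These results concern one fixed linear strategy.

For *approximate* differential privacy, Edmonds, Nikolov and Ullman [8] proved that the Gaussian analogue is nearly optimal among all mechanisms in the high-accuracy regime. That analogue is a convex program, and its dual supplies lower bounds. The program for $\Lambda(W)$ is not convex, and the corresponding statement for pure privacy is false. We therefore use no dual certificate, and we extract a strategy from the competing algorithm itself.

## 3. PRELIMINARIES

A database is a vector $x\in\mathbb R^n$ of unit counts. We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors, and $c,C$ for positive absolute constants.

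### 3.1 Differential Privacy

A mechanism is $\epsilon$-differentially private if the probability of every event changes by a factor of at most $e^\epsilon$ between databases at $\mathcal L_1$ distance at most 1. A *standard Laplace* variable has density $\frac12e^{-|z|}$.

### 3.2 Batch Linear Queries

A workload is a matrix $W\in\mathbb R^{m\times n}$, and the error of an answer $\hat y$ is $\|\hat y-Wx\|^2$. Define

$$\Lambda(W)=\inf_{W=BL}\ \|B\|_F^2\cdot\max_j\|Le_j\|_1^2, \tag{1}$$

where the inner dimension is unrestricted. This is the program of [29, Theorem 1]. LRM scales $L$ so that its largest column sum is $\epsilon$ and outputs $B(Lx+Z)$, where $Z$ has independent standard Laplace entries.

### 3.3 Gaussian Measures

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. We use three published facts.

**(G1)** [26] For fixed vectors $u_i$, the function $b\mapsto\ln\gamma\{x:\langle u_i,x\rangle\le b_i\ \forall i\}$ is concave.

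**(G2)** [18] Let $x$ be drawn from $\gamma$, or from $\gamma$ conditioned on a convex set. If $F$ is $a$-Lipschitz, then $\Pr(F(x)-\mathbb EF\ge s)\le e^{-s^2/(2a^2)}$.

**(G3)** [18] If $\gamma(P)\le1/2$, then the Gaussian surface area of $P$ is at least $\sqrt{2/\pi}\,\gamma(P)$.

## 4. SELECT-AND-MEASURE PLANS

DEFINITION 1. *Plan.* A plan takes finitely many steps and then outputs an arbitrary function $\hat y$ of the answers and its own coins. Each step is chosen from the earlier answers and these coins, uses fresh independent noise, and has one of three forms.

- **Measure** $a\in\mathbb R^n$. The answer is $\langle a,x\rangle+Z$, with $Z$ standard Laplace. Count $j$ is charged $|a_j|$.
- **Select** from a list $(a_o,b_o)$. The answer is the index maximizing $\langle a_o,x\rangle+b_o+Z_o$, where the $Z_o$ are standard Gumbel, Laplace or exponential. Count $j$ is charged $\max_o|a_{oj}|$.
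- **Scan** a list $(a_o,b_o)$. The answer is the first index with $\langle a_o,x\rangle+b_o+Z_o\ge Z_0$, or "none". All noises are Laplace of scale at least 1. Count $j$ is charged $\max_o|a_{oj}|$.

The plan has *budget* $\epsilon$ if in every run the total charge to each count is at most $\epsilon$. It has *size* $D$ if in every run the total length of its lists is at most $D$, where a measurement counts as 2.

Selection with Gumbel noise is the exponential mechanism, and a scan is the sparse vector technique. A plan with budget $\epsilon$ is $3\epsilon$-differentially private. The textbook analyses [7] charge each step at least as much as we do. Hence an algorithm that they certify as $\epsilon$-private, by sequential and parallel composition, has budget $\epsilon$.

### 4.1 Optimality Analysis

In the next two theorems, $x_0\in\mathbb R^n$ is arbitrary and the database is drawn from $\mathcal N(x_0,(3\epsilon)^{-2}I)$.

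THEOREM 1. *For every workload $W$ and every plan with budget $\epsilon$ that only measures, with probability at least $1/2$,*

$$\|\hat y-Wx\|^2\ \ge\ \frac{\Lambda(W)}{\kappa\,\epsilon^2}, \tag{2}$$

*where $\kappa=C\ln 2n$.*

THEOREM 2. *For every workload $W$ and every plan with budget $\epsilon$ and size $D$, inequality (2) holds with probability at least $1/2$, where*

$$\kappa=\exp\!\big(C(\ln N)^{2/3}(\ln\ln N)^{1/3}\big),\qquad N=2n+D+16. \tag{3}$$

Since the center $x_0$ is arbitrary, hard databases occur everywhere, in particular among nonnegative vectors.

COROLLARY 1. *In either theorem, every axis-parallel cube of side $1+\sqrt{\ln 8n}/\epsilon$ contains a database on which the expected squared error is at least $\Lambda(W)/(4\kappa\epsilon^2)$. If $\epsilon\le 1/(12n\sqrt\kappa)$, the database can be taken integral, with 32 in place of 4.*

### 4.2 Relaxation to Stable Partitions

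Theorem 2 uses only two properties of a plan.

DEFINITION 2. *Stable Partition.* A $(D,\tau)$-stable partition is a random partition of $\mathbb R^n$ into countably many cells, with the following properties.

- Each cell is an intersection of at most $D$ open or closed halfspaces.
- For all $x$, $j$ and $h$, the points $x$ and $x+he_j$ lie in different cells with probability at most $\tau|h|$.

LEMMA 1. *A plan with budget $\epsilon$ and size $D$ can be implemented so that its output is a function of data-independent coins and of the cell containing $x$ in a $(D,3\epsilon)$-stable partition determined by those coins.*

THEOREM 3. *Let $x\sim\mathcal N(x_0,\tau^{-2}I)$ be independent of a $(D,\tau)$-stable partition. Let $\hat y$ be any function of the coins and of the cell containing $x$. Then for every $W$, with probability at least $1/2$, we have $\|\hat y-Wx\|^2\ge\Lambda(W)/(\kappa\tau^2)$, with $\kappa$ as in (3).*

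Theorem 2 follows from Lemma 1 and Theorem 3. Both Theorem 1 and Theorem 3 rest on the next lemma.

LEMMA 2. *Let $x$ be random. Suppose that an observer sees $\hat y$ and possibly more, and computes from this view a matrix $L$ with $n$ columns and rank $n$. Assume that*

1. *$\mathbb E\|Le_j\|_1\le\Gamma$ for every $j$;*
2. *with probability at least $7/8$, the conditional density of $x$ given the view is at most twice some Gaussian density with covariance $(L^TL)^{-1}$.*

*Then $\|\hat y-Wx\|^2\ge c\,\Lambda(W)/(\Gamma^2\ln 2n)$ with probability at least $1/2$.*

## 5. LINEARIZATION ALGORITHM

This section constructs the observer for Theorem 3. The observer is a proof device, and it need be neither private nor efficient.

It first sees the coins and the cell $P$ containing $x$. Almost surely $P$ has nonempty interior, and we identify it with its closure. Let $F_i$ be the facets of $P$ and $\nu_i$ their outer unit normals. The observer then takes adaptive linear measurements with standard Gaussian noise. At all times its posterior density $\pi$ is a Gaussian, with some precision matrix $A$, conditioned on $P$. It maintains a matrix $L$ with $L^TL=A$, starting from $L=\tau I$.

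For each facet, define

$$\alpha_i=\int_{F_i}\pi\,dS,\qquad \sigma_i=\sqrt{\nu_i^TA^{-1}\nu_i},\qquad \beta_i=\alpha_i\sigma_i,\qquad u_i=A^{-1/2}\nu_i/\sigma_i .$$

*Whitened coordinates* are those in which the Gaussian is $\gamma$. There the unit normals are the $u_i$, and the posterior area of $F_i$ is $\beta_i$. We call $p=\sum_i\beta_i$ the *perimeter*. By (G3), once $p\le1/2$ the cell has Gaussian measure above $1/2$, which gives condition 2 of Lemma 2.

The next lemma says that stability bounds the areas, and that measuring preserves them on average.

LEMMA 3. *(i) Initially, $\mathbb E\sum_i\alpha_i|\nu_{ij}|\le2\tau$ for every $j$.*

*(ii) Let $y$ be a Gaussian measurement chosen from the current view, and let $\alpha_i'$ be the area after it. For every set $E$ of outcomes,*

$$\mathbb E\big[\alpha_i'\,\mathbf 1_{y\in E}\big]=\int_{F_i}\pi(x)\Pr(y\in E\mid x)\,dS .$$

*In particular, each $\alpha_i$ is a martingale.*

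Measuring the row $\nu_i/\sigma_i$ with probability about $\beta_i$ adds $\alpha_i|\nu_{ij}|$ to the expected sum of column $j$, so it is affordable. This shrinks the perimeter when the area is concentrated in few directions.

When the area is spread thinly over many directions, the observer does not know which facets are close to $x$. It finds out by repeating all its measurements more precisely, which we call a *zoom*. A zoom multiplies the cost, so zooms must be rare. We therefore track a potential that also falls when area concentrates on fewer facets.

Fix $0<\eta\le1/2$, let $\ell=\ln N$, and put

$$t=2\sqrt\ell,\qquad Q=N^{\eta^2},\qquad R=1000\,tN^{5\eta},\qquad K=16RQ,\qquad \lambda=800t^2 .$$

The potential is

$$\Psi=\sum_iw_i,\qquad w_i=\beta_i^{1-\eta}.$$

Call a facet *significant* if $\beta_i\ge N^{-4}$. Let $H=\sum w_iu_iu_i^T$, summed over the significant facets. Let $\Pi$ be the projection onto the eigenspaces of $H$ with eigenvalue at most $1/R$. A significant facet is *dense* if $\|\Pi u_i\|\le1/2$, and *diffuse* otherwise.

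**Algorithm 1** Linearization of a cell

1. Set $L=\tau I$ and $k_1=k_2=0$. Throughout, $M$ denotes $\Psi\,e^{k_1/(11Q)}Q^{k_2}$.
2. **while** $\Psi>1/2$ and $M\le N^2/2$ **do**
   - **if** the dense facets have total weight at least $\Psi/Q$, then *sample*. For each dense $i$, independently take Poisson$(Kw_i)$ copies of the row $\nu_i^T/\sigma_i$. Measure these rows, append them to $L$, and increase $k_1$ by one.
   - **else** *zoom*. Measure $\lambda Lx$, replace $L$ by $\sqrt{1+\lambda^2}\,L$, and increase $k_2$ by one.
3. **return** $L$.

**Convergence Analysis:** In Lemmas 4 and 6, expectations are conditional on the view before the move, and a prime marks a value after it.

LEMMA 4. *A sampling move satisfies $\mathbb E\Psi'\le(1-\frac1{11Q})\Psi$. The appended rows have expected absolute sum at most $KN^{4\eta}\sum_i\alpha_i|\nu_{ij}|$ in column $j$.*

To analyze a zoom we need to know that a typical point is close to few of the diffuse facets. The following geometric lemma provides this.

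LEMMA 5. *Let $\pi$ be $\gamma$ conditioned on a polyhedron with at most $N$ facets, unit normals $u_i$ and perimeter $p$. Let $s_i(x)$ be the distance from $x$ to the hyperplane of facet $i$, and let $\delta=1/(400t)$. Let $\Pi$ be an orthogonal projection. Let $\mathcal I$ be a set of facets with weights $w_i\ge0$ such that*

$$\|\Pi u_i\|\ge\tfrac12\ \ (i\in\mathcal I),\qquad \sum_{i\in\mathcal I}w_i(\Pi u_i)(\Pi u_i)^T\preceq I/R .$$

*Then*

$$\sum_{i\in\mathcal I}w_i\,\pi(s_i\le\delta)\ \le\ \frac{250(tp+1)}{R}+\frac1{N^2}\sum_{i\in\mathcal I}w_i .$$

LEMMA 6. *A zoom satisfies $\mathbb E\Psi'\le\Psi/Q$.*

**Sensitivity Analysis:** Lemmas 4 and 6 make $M$ a supermartingale. This bounds the number of moves of each kind, and hence the column sums of $L$.

THEOREM 4. *With probability at least $7/8$, Algorithm 1 ends with $p\le1/2$. Its output satisfies $\mathbb E\|Le_j\|_1\le\tau\exp\big(C(\eta\ell+\eta^{-2}\ln\ell)\big)$ for every $j$.*

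## 6. RANDOM WORKLOADS

The lower bounds separate plans from general private mechanisms.

THEOREM 5. *For every large $d$ there is a workload $W\in\{-1,1\}^{d\times d^4}$ with the following properties.*

1. *The $K$-norm mechanism has expected squared error $O(d^2\log d/\epsilon^2)$ on every database.*
2. *Every plan with budget $\epsilon$ and size $d^{O(1)}$ has worst-case expected squared error at least $d^{3-o(1)}/\epsilon^2$.*

Adding Laplace noise directly to the $d$ answers gives error $2d^3/\epsilon^2$. On this workload, therefore, no polynomial-size plan improves on that baseline by a polynomial factor, although the $K$-norm mechanism does.

The same workload shows that Theorem 3 needs some restriction on the shape of the cells. Kindler et al. [16] give a randomized rounding of $\mathbb R^d$ that moves each coordinate by at most 1 and separates $y$ from $y'$ with probability $O(\|y-y'\|)$. Applied to $c\tau Wx/\sqrt d$, it satisfies the second condition of Definition 2 and has squared error $O(d^2/\tau^2)$. The proof of Theorem 5 shows that $\Lambda(W)=\Omega(d^3/\log d)$.

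## 7. CONCLUSION

For every workload, the LRM program gives the best worst-case error of polynomial-size select-and-measure plans on real-valued counts, up to a subpolynomial factor. A polynomial improvement must come from somewhere else. It can use prior knowledge about the database, nonlinear scores, superpolynomially long candidate lists, other noise primitives, or a privacy analysis beyond composition.

We do not know whether the factor (3) can be lowered to a power of $\log N$, or the factor in Theorem 1 to a constant. Integer counts at constant $\epsilon$ also remain open.

# APPENDIX

## A. PROOFS

*Lemma 1:*

PROOF. Consider one step that charges $\Delta$ to count $j$. Moving from $x$ to $x+he_j$ changes each of its linear forms by at most $\xi=\Delta|h|$. We show that, with the noise held fixed, the answer changes with probability at most $3\xi$.

**Measure.** Draw $U$ with density $ue^{-u}$ on $(0,\infty)$, and draw $V$ uniformly from $[0,1)$. Answer $2U(k-V+\frac12)$, where $k=\lfloor\langle a,x\rangle/(2U)+V\rfloor$. Given $U$, the error is uniform on $[-U,U]$. Its density is therefore $\int_{|z|}^\infty\frac12e^{-u}du=\frac12e^{-|z|}$, as required. The value of $k$ is fixed by two halfspaces, and it changes with probability at most $\mathbb E[\xi/(2U)]=\xi/2$.

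**Select.** All three noise laws have hazard rate at most 1, so $\Pr(Z>s+2\xi)\ge e^{-2\xi}\Pr(Z>s)$ for all $s$. Conditioning on the other noises shows that $o$ wins by a margin above $2\xi$ with probability at least $e^{-2\xi}\Pr(o\text{ wins})$. Summing over $o$, the winner changes with probability at most $1-e^{-2\xi}\le2\xi$.

**Scan.** Add $\xi$ to $Z_0$ and $2\xi$ to $Z_o$. This maps the event "the answer is $o$" into the event that the answer is $o$ on both databases, and it changes densities by a factor of at most $e^{3\xi}$. For the answer "none", shift only $Z_0$. So the answer changes with probability at most $3\xi$.

In the last two cases, each answer is fixed by at most as many halfspaces as the list has entries.

Now fix all coins, and group databases by their sequence of answers. This gives countably many cells, each cut out by at most $D$ halfspaces. Given a common history, the runs on $x$ and $x+he_j$ diverge at the next step with probability at most $3|h|$ times its charge to $j$. The charges along the run on $x$ sum to at most $\epsilon$, so the runs diverge with probability at most $3\epsilon|h|$. □

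*Lemma 2:*

PROOF. Assume $W\ne0$. Let $V=\operatorname{tr}\big(W(L^TL)^{-1}W^T\big)$ and $k=\lceil\log_22n\rceil$. We first show that

$$\Pr\Big(V<\frac{\Lambda(W)}{64k\Gamma^2}\Big)<\frac14. \tag{4}$$

Suppose not, and draw $L_1,\dots,L_k$ independently from the law of $L$ conditioned on this event. Each has expected column sums at most $4\Gamma$. By Markov's inequality and a union bound, with probability at least $1-n2^{-k}>0$ every column $j$ has an index $s(j)$ with $\|L_{s(j)}e_j\|_1\le8\Gamma$. Fix such an outcome.

Put $B_s=W(L_s^TL_s)^{-1}L_s^T$. Then $B_sL_s=W$, and $\|B_s\|_F^2$ is the value of $V$ for $L_s$. Let $B^*=[B_1\cdots B_k]$. Let column $j$ of $L^*$ equal $L_{s(j)}e_j$ in block $s(j)$ and zero in the other blocks. Then $W=B^*L^*$, and so

$$\Lambda(W)\le64\Gamma^2\sum_s\|B_s\|_F^2<\Lambda(W).$$

This contradiction proves (4).

Next let $X$ be Gaussian, with covariance eigenvalues $v_i$ summing to $V$. For every point $y$ and every $s>0$,

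$$\mathbb Ee^{-s\|X-y\|^2}\le\prod_i(1+2sv_i)^{-1/2}\le(1+2sV)^{-1/2}.$$

Taking $s=500/V$ gives $\Pr(\|X-y\|^2\le V/1000)\le\sqrt{e/1000}<1/16$. So whenever the density bound in condition 2 holds, the error is at most $V/1000$ with conditional probability below $1/8$. The three exceptional probabilities $1/4$, $1/8$ and $1/8$ sum to $1/2$. □

*Theorem 1:*

PROOF. Write the noise of step $k$ as $\sqrt{2V_k}\,G_k$, with $V_k$ standard exponential and $G_k$ standard Gaussian. Show the observer the plan's coins, the answers, and all the $V_k$. Its posterior is Gaussian with precision $L^TL$, where $L$ consists of $3\epsilon I$ and the rows $a_k^T/\sqrt{2V_k}$.

Each $V_k$ is independent of the choice of $a_k$, and $\mathbb E(2V_k)^{-1/2}=\sqrt{\pi/2}<2$. Hence $\mathbb E\|Le_j\|_1\le5\epsilon$, and Lemma 2 applies. □

*Lemma 3:*

PROOF. (i) Let $g$ be the prior density, and fix a cell $P$ with nonempty interior. A point of $P$ that lies within distance $h$ of a facet in direction $e_j$ leaves $P$ when moved by $he_j$. Considering thin prisms over compact subsets of the relative interiors of the facets gives

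$$\liminf_{h\downarrow0}\frac1h\int_Pg(x)\,\mathbf 1\{x+he_j\notin P\}\,dx\ \ge\ \sum_i(\nu_{ij})_+\int_{F_i}g\,dS .$$

The right side equals $\Pr(x\in P)\sum_i\alpha_i(\nu_{ij})_+$. Sum over the cells and average over the coins. Fatou's lemma and stability give $\mathbb E\sum_i\alpha_i(\nu_{ij})_+\le\tau$. The direction $-e_j$ gives the same bound for the negative parts.

(ii) Let $f(y\mid x)$ be the density of the measurement and $f(y)$ its marginal density. By Bayes' rule, $\alpha_i'=\int_{F_i}\pi(x)f(y\mid x)\,dS/f(y)$. Multiply by $f(y)$ and integrate over $E$. □

*Lemma 4:*

PROOF. Let $\Omega\ge\Psi/Q$ be the total weight of the dense facets. Let $S=\sum_in_iu_iu_i^T$, where $n_i$ is the number of copies of row $i$. The new precision is $A^{1/2}(I+S)A^{1/2}$. Hence $\sigma_i'^2=v_i\sigma_i^2$, where $v_i=u_i^T(I+S)^{-1}u_i\le1$.

The Poisson identity $\mathbb E[n_if(n_i)]=Kw_i\,\mathbb Ef(n_i+1)$ and the Sherman–Morrison formula give

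$$\mathbb E\operatorname{tr}\big(S(I+S)^{-1}\big)=K\sum_{i\text{ dense}}w_i\,\mathbb E\frac{v_i}{1+v_i}\ \ge\ \frac K2\sum_{i\text{ dense}}w_i\,\mathbb Ev_i .$$

Let $r$ be the rank of $I-\Pi$, so that $r\le R\operatorname{tr}H\le RQ\,\Omega$. The $r$ largest eigenvalues of $S$ contribute at most $r$ to the trace on the left. By Ky Fan's inequality, the others contribute at most $\operatorname{tr}(\Pi S\Pi)$, whose mean is at most $K\Omega/4$. Since $K=16RQ$, we obtain

$$\sum_{i\text{ dense}}w_i\,\mathbb Ev_i\le\tfrac58\Omega .$$

Given the rows, Lemma 3(ii) and Jensen's inequality yield

$$\mathbb E\beta_i'^{\,1-\eta}\le w_iv_i^{(1-\eta)/2}\le w_iv_i^{1/4}\le w_i\Big(1-\frac{1-v_i}4\Big)$$

for every facet. Therefore $\mathbb E\Psi'\le\Psi-\frac3{32}\Omega\le(1-\frac1{11Q})\Psi$.

Finally, a dense facet has $\beta_i\ge N^{-4}$, so $w_i/\sigma_i\le N^{4\eta}\alpha_i$. This gives the bound on the column sums. □

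*Lemma 5:*

PROOF. Write $P=\{x:\langle u_i,x\rangle\le b_i\ \forall i\}$. Let $\mu$ be the mean of $\pi$, and let $\gamma_\mu=\mathcal N(\mu,I)$. Note that $e^{-t^2/2}=N^{-2}$.

**Step 1: the perimeter bounds the relative entropy.** Let $P_s$ be $P$ with every $b_i$ increased by $s$. By (G1), the function $s\mapsto\ln\gamma(P_s)$ is concave, and its right derivative at 0 is $p$. Hence $\ln\gamma(P_t)\le\ln\gamma(P)+tp$.

The symmetric set $T=\{x:|\langle u_i,x\rangle|\le t\ \forall i\}$ has $\gamma(T)\ge1-2/N\ge1/2$. Since $\mu\in P$, we have $\mu+T\subseteq P_t$. By the symmetry of $T$,

$$\gamma(P_t)\ge\gamma(\mu+T)=e^{-\|\mu\|^2/2}\int_Te^{-\langle\mu,x\rangle}d\gamma\ \ge\ \tfrac12e^{-\|\mu\|^2/2}.$$

Consequently

$$\mathrm{KL}(\pi\,\|\,\gamma_\mu)=-\ln\gamma(P)-\tfrac12\|\mu\|^2\ \le\ tp+1. \tag{5}$$

**Step 2: a small perturbation is not too likely to leave $P$.** Put $\theta=1/(20t)$ and $\rho=\sqrt{1-\theta^2}$. With $g\sim\gamma$, define

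$$\tilde x=x-(1-\rho)\Pi(x-\mu)+\theta\,\Pi g .$$

We claim that

$$\mathbb E_{x\sim\pi}\big[-\ln\Pr(\tilde x\in P\mid x)\big]\le tp+1. \tag{6}$$

To see this, let $g'\sim\gamma$ be independent of $x$, and consider the observation

$$z=(I-\Pi)(x-\mu)+\sqrt\rho\,\Pi(x-\mu)+\sqrt{1-\rho}\,\Pi g' .$$

Let $\pi_z$ and $\gamma_z$ be the posteriors given $z$ under the priors $\pi$ and $\gamma_\mu$. The measure $\pi_z$ is supported on $P$. The chain rule for relative entropy therefore gives

$$\mathrm{KL}(\pi\,\|\,\gamma_\mu)\ge\mathbb E\,\mathrm{KL}(\pi_z\|\gamma_z)\ge\mathbb E[-\ln\gamma_z(P)] .$$

Under $\gamma_z$, the component $(I-\Pi)x$ is fixed, and $\Pi(x-\mu)\sim\mathcal N(\sqrt\rho\,\Pi z,(1-\rho)\Pi)$. So, given $x$, drawing $z$ and then a point from $\gamma_z$ produces the law of $\tilde x$. Jensen's inequality over $z$, together with (5), proves (6).

**Step 3: many close facets force the perturbation to leave $P$.** Fix $x\in P$. Let $\mathcal J(x)$ be the set of $i\in\mathcal I$ with $s_i(x)\le\delta$ and $\langle\Pi u_i,x-\mu\rangle\le t$. Let $\omega(x)$ be its total weight.

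If $\tilde x\in P$, then every $i\in\mathcal J(x)$ satisfies

$$\theta\langle\Pi u_i,g\rangle\le\delta+(1-\rho)t\le\delta+\theta^2t=\theta/10 .$$

So in that case the function

$$F(g)=\sum_{i\in\mathcal J(x)}w_i\langle\Pi u_i,g\rangle_+$$

is at most $\omega(x)/10$. Its mean is at least $\omega(x)/(2\sqrt{2\pi})>0.199\,\omega(x)$. By Cauchy–Schwarz and the spectral assumption, it is $\sqrt{\omega(x)/R}$-Lipschitz. Applying (G2) to $-F$ gives

$$\Pr(\tilde x\in P\mid x)\le e^{-R\,\omega(x)/250}.$$

With (6), this yields $\mathbb E_\pi\omega\le250(tp+1)/R$. Finally, (G2) gives $\pi(\langle\Pi u_i,x-\mu\rangle>t)\le N^{-2}$ for each $i$, which accounts for the remaining term. □

*Lemma 6:*

PROOF. When a move is made, $1/2<\Psi\le N^2$. Hence every $\beta_i\le N^4$, and $p=\sum_iw_i\beta_i^\eta\le N^{4\eta}\Psi$. The insignificant facets have total weight at most $D/N^2\le\Psi/Q$. At a zoom, the dense facets also have total weight at most $\Psi/Q$.

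Work in whitened coordinates, where the zoom amounts to observing $z=x+g/\lambda$ with $g\sim\gamma$. For a diffuse facet $i$, let $q_i=\pi(s_i\le\delta)$, and let $E_i$ be the event $b_i-\langle u_i,z\rangle\le\delta/2$. Since $\lambda\delta/2=t$, we have two bounds:

- $\Pr(E_i)\le q_i+N^{-2}$;
- $\Pr(E_i^c\mid x)\le N^{-2}$ for every $x\in F_i$.

Split the expectation over $E_i$ and $E_i^c$. Lemma 3(ii) and Hölder's inequality give

$$\mathbb E\alpha_i'^{\,1-\eta}\le\alpha_i^{1-\eta}\Big[(q_i+N^{-2})^\eta+N^{-2(1-\eta)}\Big]. \tag{7}$$

The diffuse facets satisfy the hypotheses of Lemma 5, because $\Pi H\Pi\preceq I/R$. Using $1\le2\Psi$ and $t\ge2$,

$$\frac1\Psi\sum_{i\text{ diffuse}}w_i(q_i+N^{-2})\le\frac{250(t+2)N^{4\eta}}R+\frac2{N^2}\le N^{-\eta}.$$

By Hölder's inequality again,

$$\sum_{i\text{ diffuse}}w_i(q_i+N^{-2})^\eta\le\Psi N^{-\eta^2}=\Psi/Q .$$

The second term of (7) contributes at most $\Psi/N\le\Psi/Q$. For the facets that are not diffuse, use $\mathbb E\alpha_i'^{\,1-\eta}\le\alpha_i^{1-\eta}$. Altogether,

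$$\mathbb E\sum_i(\alpha_i'\sigma_i)^{1-\eta}\le4\Psi/Q .$$

Since $\sigma_i'\le\sigma_i/\lambda$ and $\lambda^{1-\eta}\ge4$, the lemma follows. □

*Theorem 4:*

PROOF. Initially $\sigma_i=1/\tau$ for all $i$, so

$$\Psi\le\sum_i(1+\beta_i)\le D+\frac1\tau\sum_j\sum_i\alpha_i|\nu_{ij}| .$$

By Lemma 3(i), the initial mean of $M$ is at most $D+2n\le N$. By Lemmas 4 and 6, $M$ is a nonnegative supermartingale. It therefore exceeds $N^2/2$ with probability at most $2/N\le1/8$.

A move is made only when $e^{k_1/(11Q)}Q^{k_2}<N^2$. So every run has at most $2/\eta^2+1$ zooms, and at most $T_0=2/\eta^2+22Q\ell+2$ moves in all. With probability at least $7/8$, the algorithm thus stops because $\Psi\le1/2$. In that case every $\beta_i\le1$, and so $p\le\Psi\le1/2$.

By Lemma 3, the sum $\sum_i\alpha_i|\nu_{ij}|$ has mean at most $2\tau$ at every move. By Lemma 4, each move appends rows whose expected sum in column $j$ is at most $2\tau KN^{4\eta}$. Each zoom multiplies $L$ by at most $1+\lambda$. Hence

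$$\mathbb E\|Le_j\|_1\le\tau\,(1+\lambda)^{2/\eta^2+1}\big(1+2T_0KN^{4\eta}\big).$$

Here $\lambda=3200\ell$ and $T_0KN^{4\eta}=O(\eta^{-2}\ell^{3/2}N^{10\eta})$, which gives the stated bound. □

*Theorems 3 and 2:*

PROOF. Run Algorithm 1 with $\eta=\min\{1/2,(\ln\ell/\ell)^{1/3}\}$. In whitened coordinates, the Gaussian surface area of $P$ is $p\,\gamma(P)$. If $p\le1/2<\sqrt{2/\pi}$, then (G3) forces $\gamma(P)>1/2$. The posterior density is then at most twice a Gaussian density with precision $L^TL$.

By Theorem 4, Lemma 2 applies with $\Gamma=\tau\exp\big(C\ell^{2/3}(\ln\ell)^{1/3}\big)$. Absorbing the factor $\ln2n$ into $\kappa$ proves Theorem 3. Lemma 1 with $\tau=3\epsilon$ then gives Theorem 2. □

*Corollary 1:*

PROOF. Let $x_0$ be the center of the cube. With probability at least $3/4$,

$$\|x-x_0\|_\infty\le\frac{\sqrt{2\ln8n}}{3\epsilon}.$$

In that case both $x$ and its nearest integer vector $\bar x$ lie in the cube. This event and (2) hold together with probability at least $1/4$, and averaging over $x$ gives the first claim.

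For the second claim, couple the runs on $x$ and $\bar x$ as in Lemma 1; the coupling does not use the size bound. The two runs differ with probability at most $3\epsilon n/2\le1/8$. By (1), every column of $W$ has norm at most $\sqrt{\Lambda(W)}$. Hence

$$\|W(x-\bar x)\|\le\frac n2\sqrt{\Lambda(W)}\le\frac12\sqrt{\frac{\Lambda(W)}{\kappa\epsilon^2}} .$$

So with probability at least $1/8$, the vector $\bar x$ lies in the cube and the squared error on it is at least $\Lambda(W)/(4\kappa\epsilon^2)$. Averaging completes the proof. □

*Theorem 5:*

PROOF. Let $n=d^4$, and let $W$ have independent uniform signs. By [13, Theorem 1.3], for almost all such $W$ the $K$-norm mechanism has expected Euclidean error $O(d\sqrt{\log(n/d)}/\epsilon)$. Its noise is log-concave, so Borell's lemma turns this into the squared bound of part 1.

We use the standard singular value bounds for subgaussian matrices [28, Theorems 4.4.5 and 4.6.1], with a union bound over sets of $d$ columns. With probability tending to 1, they give:

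- $WW^T\succeq\frac n2I$;
- every submatrix of $d$ columns has operator norm at most $h\sqrt d$, where $h=C\sqrt{\ln n}\ge1$.

By the second property, for any unit vector $v$, fewer than $d$ entries of $v^TW$ exceed $h$ in absolute value. Every entry is at most $\sqrt d$. Thus, for all $v\in\mathbb R^d$ and $l\in\mathbb R^n$,

$$|v^TWl|\le\|v\|\big(h\|l\|_1+d^{3/2}\|l\|_\infty\big). \tag{8}$$

Let $W=BL$, where $L$ has column sums at most 1. Write $B_k$ for the columns of $B$ and $l_k$ for the rows of $L$. Then $\sum_k\|l_k\|_1\le n$ and $\sum_k\|l_k\|_\infty^2\le n$.

Let $\Pi_0$ project onto the orthogonal complement of the $\lfloor d/2\rfloor$ longest columns of $B$. It has rank at least $d/2$, and $\|\Pi_0B_k\|\le\sqrt{2/d}\,\|B\|_F$ for every $k$. By (8) and Cauchy–Schwarz,

$$\frac{nd}4\le\operatorname{tr}(\Pi_0WW^T)=\sum_k(\Pi_0B_k)^TWl_k\le\|B\|_F\Big(hn\sqrt{2/d}+d^{3/2}\sqrt n\Big).$$

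Since $d^{3/2}\sqrt n=n/\sqrt d$, we get $\Lambda(W)\ge c\,d^3/\ln d$. For $D=d^{O(1)}$, the factor (3) is $d^{o(1)}$, and Corollary 1 gives part 2. □
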